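# The Optimal Error of Sampled Variance Reduction under an Exact Gradient Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

SAMPLEVR replaces the full gradient of SVRG with a sampled estimate, and its convergence theorem carries an additive error governed by the size of the sample relative to the data. We determine the smallest error that any method can guarantee with a given number of gradient evaluations. Consider $n$ smooth convex losses with a strongly convex average, condition number $\kappa$ and noise level $\sigma$, where $n$ is large compared with $\kappa$. For each fixed $p\ge1$, the optimal error after exactly $pn$ evaluations is of order $(\sigma^2/L)(\kappa/n)^{p+p/(p+1)}$. The exponents for one, two and three passes are thus $3/2$, $8/3$ and $15/4$. We also find the optimal error at every intermediate budget, with no logarithmic gap. The upper bound is attained by a new sampled variant of SVRG named RESERVEVR. The lower bound holds for all randomised first-order algorithms.

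## Introduction

Training a model on $n$ instances commonly means solving the problem in Equation 1, where $\omega\in\mathbb R^d$ is the parameter and any smooth regulariser is included in the losses $f_i$.

$$\min_\omega F(\omega),\qquad F(\omega)=\frac1n\sum_{i=1}^n f_i(\omega).\tag{1}$$

Stochastic gradient descent (SGD) has cheap iterations, but its variance limits the accuracy it can reach. SVRG (Johnson and Zhang 2013) reduces the variance with a snapshot of the full gradient, which costs $n$ evaluations in each epoch. SAMPLEVR, proposed in *Analysis of the Variance Reduction in SVRG and a New Acceleration Method*, estimates the snapshot from $k$ sampled instances. The main theorem of that paper states that an epoch multiplies the error by a factor $\delta<1$ and adds a term proportional to $(1-k/n)^2$.

This raises a quantitative question: how small can the error be if the snapshots and the iterations together may use only $T$ gradients? Existing complexity bounds determine $T$ up to a constant factor. When $n$ is large, a constant factor in $T$ changes the error by a power of $n$, so those bounds do not determine even the exponent of the error.

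We answer the question for any fixed number of passes. The delicate budgets are those near a multiple of $n$, where evaluating one instance an extra time means leaving another out. Our contributions are the following.

- We propose RESERVEVR, a variant of SVRG with sampled snapshots. At the cost of a single full gradient, its error is smaller than the SGD rate by a factor of order $\sqrt{n/\kappa}$.
- We prove a matching lower bound for all randomised algorithms, including those that choose instances adaptively and use function values.
- We obtain the gradient complexity with its exact leading term, and with the sign and order of its second term.

We first discuss related work. We then analyse one epoch in a general framework, present RESERVEVR with the main theorems, and compare the guarantees with earlier ones. All proofs are in the support materials at the end.

## Related work

Sampled snapshots of growing size were studied by Babanezhad et al. (2015) and Frostig et al. (2015). SCSG (Lei and Jordan 2017) also samples its snapshots. With $n$ evaluations, the guarantees of these methods do not go below the statistical error $\sigma^2/(\mu n)$. Variance reduction without replacement was studied by Shamir (2016) and by Ying, Yuan, and Sayed (2020), whose method accumulates the snapshot during a pass.

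The closest work for $n\gg\kappa$ is that of Hannah et al. (2018). They tune SVRG so that each epoch contracts the error by $O(\sqrt{\kappa/n})$. This gives complexity $O(n+n\ln(1/\zeta)/\ln(n/\kappa))$ for accuracy $\zeta$; see also Song, Jiang, and Ma (2020). Lower bounds are given by Woodworth and Srebro (2016), Arjevani and Shamir (2016), Hannah et al. (2018), and Zhang, Shu, and He (2020). They match the upper bounds at best within a constant factor in the number of evaluations. Our bounds match within a constant factor in the error, at the same number of evaluations.

Several of our tools are known. The table of gradients comes from SAG and SAGA (Defazio, Bach, and Lacoste-Julien 2014), and the estimator is that of Horvitz and Thompson (1952). The step sizes and averaging follow Lacoste-Julien, Schmidt, and Bach (2012). One step uses replace-one stability in the manner of Bousquet and Elisseeff (2002). Hard functions that reveal their coordinates in sequence are standard (Woodworth and Srebro 2016; Carmon et al. 2020). The new ingredients are the schedule of RESERVEVR and the masked signal in the lower bound.

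## Variance of a sampled snapshot in a general framework

### Framework

We use the assumptions of the SVRG analysis.

**Assumption 1.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *$F$ is $\mu$-strongly convex, with minimiser $\omega_*$.*

Let $n\ge2$, $\kappa=L/\mu$ and $\rho=\kappa/n$. Algorithm 1 describes one epoch. It uses a table of vectors $g_1,\dots,g_n$ and sampling probabilities $\pi_i\in(0,1]$. The choice $\pi_i=1$ gives the snapshot of SVRG. The choice $g_i=0$, $\pi_i=k/n$ gives a snapshot of the kind used in SAMPLEVR.

**Algorithm 1** EPOCH$(\tilde\omega,\pi,M)$

1. Draw independent uniform $U_1,\dots,U_n\in[0,1]$. Evaluate $\nabla f_i(\tilde\omega)$ whenever $U_i\le\pi_i$.
2. Set $\dot g=\frac1n\sum_i\big[g_i+\pi_i^{-1}\mathbf 1\{U_i\le\pi_i\}(\nabla f_i(\tilde\omega)-g_i)\big]$ and $x_0=\tilde\omega$.
3. For $t=0,\dots,M-1$, draw $i_t$ uniformly and set
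$$x_{t+1}=x_t-\frac{2}{\mu(t+8\kappa)}\big(\nabla f_{i_t}(x_t)-\nabla f_{i_t}(\tilde\omega)+\dot g\big).$$
4. Return the average $\omega^+$ of $x_0,\dots,x_{M-1}$ with weights proportional to $t+8\kappa-1$.

### The analysis of one epoch

An error $e$ in the snapshot makes the inner loop minimise the tilted loss $F_e(x)=F(x)+\langle e,x\rangle$. Write $u(e)$ for its minimiser and $\Delta_e(x)=F_e(x)-F_e(u(e))$. The training loss residual is $\Delta=\Delta_0$.

**Theorem 1.** *Under Assumptions 1 and 2, the error $e=\dot g-\nabla F(\tilde\omega)$ satisfies*

$$\mathbb E\|e\|^2=\frac1{n^2}\sum_i\frac{1-\pi_i}{\pi_i}\|\nabla f_i(\tilde\omega)-g_i\|^2.\tag{2}$$

*Let $M\ge64\kappa$, and let $e'$ be any vector determined before the inner loop. In expectation over the inner loop,*

$$\mathbb E\Delta_{e'}(\omega^+)\le\frac{64\kappa}{M}\Big(\Delta(\tilde\omega)+\frac{\|e'\|^2}{\mu}\Big)+\frac2\mu\|e-e'\|^2.\tag{3}$$

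A constant contraction therefore needs only $O(\kappa)$ inner iterations. Almost the whole budget can be spent on the snapshots.

## RESERVEVR: a reduced variance SGD with optimal error

RESERVEVR has $p$ rounds and holds a random set $S$ of instances in reserve. Each round sweeps through the other instances in growing batches. Every batch both estimates the current snapshot and refreshes the table. A longer closing epoch follows, and only then are the reserved entries refreshed. These entries are therefore more accurate than the others. The advantage compounds over the rounds, so that their last refresh can be omitted.

Each entry also has a weight $\lambda_i\le1$. An entry stored early in a sweep is less accurate, so it receives a small weight and is sampled more often afterwards. This avoids logarithmic losses.

**Algorithm 2** RESERVEVR

**Require:** integers $p,s\ge1$ and a point $\omega_0$. Put $\theta=s/n$, $\gamma=1/(4p)$, $q=1/(16p(5^p+5))$, $\epsilon=576p\rho$ and $H=\lceil\log_2n\rceil$.

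Let $S$ be a uniformly random set of $s$ instances (*with reserve*) or the empty set (*without reserve*). Set all $g_i=0$ and $\lambda_i=1$. For $j=1,\dots,p$:

1. Set $y=\omega_{j-1}$ and mark all $i\notin S$ as pending.
2. **Sweep.** For $h=2^{-H},2^{-H+1},\dots,1$:
   - Put $c_i=1$ for pending $i$, $c_i=q$ for $i\in S$, and $c_i=0$ otherwise.
   - Set $\pi_i=\min\{1,\max(\epsilon,c_ih)/\lambda_i\}$ and $y^+=\mathrm{EPOCH}(y,\pi,\lceil512\kappa\rceil)$.
   - For each pending $i$ with $U_i\le h/\lambda_i$ in this epoch, store the evaluated gradient $g_i=\nabla f_i(y)$, replace $\lambda_i$ by $\lambda_ih^\gamma$, and remove the mark.
   - Set $y=y^+$.
3. **Closing epoch.** Put $\pi_i=q$ for $i\in S$ and $\pi_i=\min\{1,q\theta/\lambda_i\}$ otherwise. Set $\omega_j=\mathrm{EPOCH}(y,\pi,\lceil qs\rceil)$.
4. If $j<p$, evaluate and store $g_i=\nabla f_i(\omega_j)$ for all $i\in S$.

Return $\omega_p$.

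Call an evaluation *extra* if it is not stored in the table. The number of extra evaluations depends on the random draws but not on the losses. We make all the draws in advance and repeat them until this number is at most $s/4$. The budgets below then hold with certainty.

**Assumption 3.** *$\frac1n\sum_i\|\nabla f_i(\omega_*)\|^2\le\sigma^2$ and $\Delta(\omega_0)\le\sigma^2/\mu$.*

The SAMPLEVR analysis assumes a uniform bound on the gradients. Assumption 3 holds as soon as $\sigma$ bounds them at the two points $\omega_0$ and $\omega_*$. From now on, $\lesssim$ and $\asymp$ hide positive factors that depend only on $p$. The symbol $C_p$ denotes a sufficiently large constant that depends only on $p$.

**Theorem 2.** *Let Assumptions 1–3 hold and $C_p\kappa\ln n\le s\le3n/4$.*

*(i) With reserve, if $s\ge\kappa^{p-1}$, RESERVEVR uses at most $pn-3s/4$ gradients and*
$$\mathbb E\Delta(\omega_p)\lesssim\frac{\sigma^2}{L}\rho^p\Big[\Big(\frac sn\Big)^p+\frac\kappa s\Big].$$

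*(ii) Without reserve, it uses at most $pn+s/4$ gradients and $\mathbb E\Delta(\omega_p)\lesssim\frac{\sigma^2}{L}\rho^p\,\frac\kappa s$.*

To state optimality, consider any randomised algorithm that makes at most $T$ adaptive queries $(i,x)$, each answered by $f_i(x)$ and $\nabla f_i(x)$. Let $\mathcal E(T)$ be the smallest expected residual that such algorithms can guarantee on all problems satisfying Assumptions 1–3, in all dimensions.

**Theorem 3.** *Let $T=(p+\tau)n$ with an integer $p\ge1$ and $|\tau|\le1/2$, and put $\tau_p=\rho^{1/(p+1)}$. Suppose that $\kappa\ge4$, that $n\ge C_p\kappa\ln^2n$, and that $n\ge\kappa^p$ if $p\ge3$. Then*

$$\mathcal E(T)\asymp\frac{\sigma^2}{L}\rho^p\cdot
\begin{cases}|\tau|^p,&\tau\le-\tau_p,\\ \rho^{p/(p+1)},&|\tau|\le\tau_p,\\ \rho/\tau,&\tau\ge\tau_p.\end{cases}$$

*RESERVEVR attains the upper bound. The lower bound needs only $\kappa\ge4$ and $n\ge C_p\kappa$.*

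Since $\mathcal E$ is non-increasing, solving for $\tau$ gives the gradient complexity.

**Corollary 1.** *Fix $p\ge1$ and $0<\nu<1$, and let $\rho\to0$ under the conditions of Theorem 3. The least number of gradients that guarantees accuracy $\zeta=(\sigma^2/L)\rho^{p+\nu}$ is*

$$pn-\Theta(n\rho^{\nu/p})\ \text{ if }\nu<\tfrac p{p+1},\qquad pn+\Theta(n\rho^{1-\nu})\ \text{ if }\nu>\tfrac p{p+1}.$$

## Performance comparison

Our comparison is theoretical. Table 1 lists the exponent $\alpha$ in an error bound of order $(\sigma^2/L)\rho^\alpha$, so larger is better. The baseline is the best combination of published guarantees that we know. It starts with SGD and continues with SVRG tuned as in Hannah et al. (2018). The warm start and the inner loops are shortened to small fractions of $n$.

**Table 1: Exponent of $\kappa/n$ in the error.**

| Budget | $n$ | $3n/2$ | $2n$ | $3n$ | $pn$ |
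|---|---|---|---|---|---|
| SGD, then tuned SVRG | $1$ | $3/2$ | $3/2$ | $2$ | $(p+1)/2$ |
| RESERVEVR and the lower bound | $3/2$ | $2$ | $8/3$ | $15/4$ | $p+p/(p+1)$ |

Halfway between two multiples of $n$, a warm start and Theorem 1 with exact snapshots already give the optimal order. At $T=pn$ they give only the exponent $p$. The additional $p/(p+1)$ comes from sampling the snapshots, and Theorem 3 shows that no method gains more.

Theorem 3 also shows that $n/2$ evaluations leave an error of order $\sigma^2/(\mu n)$. Hence the count $O(\ln^2n)$ for accuracy $1/n$, stated in the SAMPLEVR paper, cannot hold uniformly over this class of problems.

## Conclusion

We have determined the optimal error at every budget from half a pass to any fixed number of passes, when the data set is large compared with the condition number. RESERVEVR stores $n$ gradients, and its constants grow quickly with $p$. The lower bound uses a high dimension. For $p\ge3$ and $\tau<\tau_p$, we do not know whether the condition $n\ge\kappa^p$ can be removed.

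## References

*Analysis of the Variance Reduction in SVRG and a New Acceleration Method.* Manuscript (the SAMPLEVR paper).

Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proceedings of the AMS 6.

Arjevani, Y., and Shamir, O. 2016. Dimension-free iteration complexity of finite sum optimization problems. arXiv:1606.09333.

Babanezhad, R.; Ahmed, M. O.; Virani, A.; Schmidt, M.; Konečný, J.; and Sallinen, S. 2015. Stop wasting my gradients: Practical SVRG. arXiv:1511.01942.

Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. Journal of Machine Learning Research 2.

Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. Mathematical Programming 184.

Defazio, A.; Bach, F.; and Lacoste-Julien, S. 2014. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In NIPS.

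Frostig, R.; Ge, R.; Kakade, S.; and Sidford, A. 2015. Competing with the empirical risk minimizer in a single pass. arXiv:1412.6606.

Hannah, R.; Liu, Y.; O'Connor, D.; and Yin, W. 2018. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786.

Horvitz, D., and Thompson, D. 1952. A generalization of sampling without replacement from a finite universe. Journal of the American Statistical Association 47.

Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In NIPS.

Lacoste-Julien, S.; Schmidt, M.; and Bach, F. 2012. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

Lei, L., and Jordan, M. I. 2017. Less than a single pass: Stochastically controlled stochastic gradient. arXiv:1609.03261.

Nesterov, Y. 2004. Introductory Lectures on Convex Optimization. Kluwer.

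Shamir, O. 2016. Without-replacement sampling for stochastic gradient methods. arXiv:1603.00570.

Song, C.; Jiang, Y.; and Ma, Y. 2020. Variance reduction via accelerated dual averaging for finite-sum optimization. In NeurIPS.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In NIPS.

Ying, B.; Yuan, K.; and Sayed, A. H. 2020. Variance-reduced stochastic learning under random reshuffling. IEEE Transactions on Signal Processing 68.

Zhang, M.; Shu, Y.; and He, K. 2020. Tight lower complexity bounds for strongly convex finite-sum optimization. arXiv:2010.08766.

## Support materials

### Basic inequalities

Write $r_i(x)=\nabla f_i(x)-\nabla f_i(\omega_*)$. A convex function $f$ with an $L$-Lipschitz gradient satisfies
$$\|\nabla f(x)-\nabla f(u)\|^2\le2L[f(x)-f(u)-\langle\nabla f(u),x-u\rangle]$$
(Nesterov 2004, Theorem 2.1.5). Since $\nabla F(u(e))=-e$, averaging gives

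$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(u(e))\|^2\le2L\Delta_e(x).\tag{4}$$

Strong convexity gives

$$\|u(e)-u(e')\|\le\|e-e'\|/\mu,\qquad\Delta(u(e))\le\|e\|^2/(2\mu).\tag{5}$$

For any two tilts we also have

$$\Delta_e(x)\le2\Delta_{e'}(x)+\|e-e'\|^2/\mu.\tag{6}$$

Indeed, put $v=e-e'$. Then $F_e(x)-F_e(u(e'))=\Delta_{e'}(x)+\langle v,x-u(e')\rangle$. By Young's inequality and strong convexity, the inner product has absolute value at most $\Delta_{e'}(x)+\|v\|^2/(2\mu)$. So the left side always lies between $-\|v\|^2/(2\mu)$ and $2\Delta_{e'}(x)+\|v\|^2/(2\mu)$. Subtracting its value at $u(e)$ proves (6).

### Proof of Theorem 1

The variables $\pi_i^{-1}\mathbf 1\{U_i\le\pi_i\}-1$ are independent and centred, with variances $(1-\pi_i)/\pi_i$. This gives (2).

Now fix $e$, and put $u=u(e)$, $a=8\kappa$ and $\eta_t=2/(\mu(t+a))\le1/(4L)$. The update direction has mean $\nabla F_e(x_t)$. It equals $\nabla f_{i_t}(x_t)-\nabla f_{i_t}(u)$ minus the centred version of $\nabla f_{i_t}(\tilde\omega)-\nabla f_{i_t}(u)$. By (4), its second moment is at most $4L[\Delta_e(x_t)+\Delta_e(\tilde\omega)]$. With $d_t=\mathbb E\|x_t-u\|^2$, strong convexity yields

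$$d_{t+1}\le(1-\eta_t\mu)d_t-\eta_t\mathbb E\Delta_e(x_t)+4L\eta_t^2\Delta_e(\tilde\omega).$$

Multiply by $(t+a-1)/\eta_t$ and sum over $t<M$. The distances telescope, and

$$\sum_{t<M}(t+a-1)\mathbb E\Delta_e(x_t)\le\frac{\mu a^2}{2}d_0+aM\Delta_e(\tilde\omega)\le a(a+M)\Delta_e(\tilde\omega).$$

The weights sum to at least $M(a+M)/2$, so $\mathbb E\Delta_e(\omega^+)\le(16\kappa/M)\Delta_e(\tilde\omega)$. Two applications of (6) give

$$\mathbb E\Delta_{e'}(\omega^+)\le\frac{32\kappa}M\Big(2\Delta(\tilde\omega)+\frac{\|e\|^2}\mu\Big)+\frac{\|e-e'\|^2}\mu.$$

Using $\|e\|^2\le2\|e'\|^2+2\|e-e'\|^2$ and $M\ge64\kappa$ proves (3). ∎

### Proof of Theorem 2

We analyse the algorithm with independent draws. Step 1 shows that the draws are accepted with probability at least $1/2$, so conditioning on acceptance at most doubles the expected residual. Put $a_j=(\sigma^2/L)\rho^j$.

**Step 1: the number of evaluations.** Each $i\notin S$ is stored exactly once per round, at the latest when $h=1$. The stored evaluations therefore number $pn-|S|$.

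An entry that begins a sweep with weight $\lambda$ is stored at level $h$ with probability at most $h/\lambda$. For $0<\beta\le2$ we have $\beta\gamma\le1/2$. Summing over dyadic levels, the storage level satisfies

$$\mathbb E[h^{-\beta\gamma}\mid\lambda]\le\lambda^{-\beta\gamma}+\sum_{h\le\lambda}h^{1-\beta\gamma}/\lambda\le5\lambda^{-\beta\gamma}.$$

The new weight $\lambda'$ thus obeys $\mathbb E[(\lambda')^{-\beta}]\le5\,\mathbb E[\lambda^{-\beta(1+\gamma)}]$. Since $(1+\gamma)^p<2$, we can iterate backwards from $\beta=1$. Weights only decrease, so $\mathbb E[1/\lambda_i]\le5^p$ throughout.

In the snapshot of a sweep epoch, instance $i$ causes an extra evaluation with probability at most $\epsilon/\lambda_i$, plus $qh$ if $i\in S$. The expected number of extra evaluations in a round is therefore at most

$$(H+1)\big(5^p\epsilon n+2\lceil512\kappa\rceil\big)+2qs+(5^p+1)qs+2\lceil qs\rceil=\frac{s}{16p}+O_p(\kappa\ln n).$$

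Over all rounds this is at most $s/8$. Markov's inequality gives the acceptance probability, and both budgets follow.

**Step 2: a sweep.** Fix a round $j$. Let
$$W=\frac1n\sum_i\lambda_i\|g_i-\nabla f_i(\omega_*)\|^2$$
be the weighted error of the table at its start. Let $W'$ be the same expression, with current entries and weights, restricted to the entries stored so far in this sweep. Write $y_h$ for the snapshot point at level $h$, and $y_2$ for the output of the sweep. Put

$$\Lambda=\frac{16}{qn}\,\mathbb E\big[W/\mu+\Delta(\omega_{j-1})\big].$$

We claim that, throughout the sweep,

$$\mathbb E\Delta(y_h)\le\Lambda/h,\qquad\mathbb EW'\le16pL\Lambda.\tag{7}$$

The first bound holds at $h=2^{-H}\le1/n$. Suppose it holds up to level $h$. At a level $h'\le h$, a pending entry is stored with probability at most $h'/\lambda_i$ and receives weight $\lambda_i(h')^\gamma$. By (4), $\mathbb EW'$ increases by at most

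$$2L(h')^{1+\gamma}\,\mathbb E\Delta(y_{h'})\le2L\Lambda(h')^\gamma.$$

The dyadic sum of $(h')^\gamma$ is at most $2/\gamma=8p$. This proves the second bound through level $h$.

At level $h$, every factor $(1-\pi_i)/\pi_i$ is at most $\lambda_i/\epsilon\le1/\epsilon$. For pending and reserved entries it is also at most $\lambda_i/(qh)$. Split $\nabla f_i(y_h)-g_i$ as $r_i(y_h)-(g_i-\nabla f_i(\omega_*))$. Then (2) and (4) give

$$\frac2\mu\mathbb E\|e\|^2\le\frac{8L\,\mathbb E\Delta(y_h)+4\,\mathbb EW'}{\mu n\epsilon}+\frac{4\,\mathbb EW}{\mu nqh}\le\frac{\Lambda}{8h}+\frac{\Lambda}{4h}.$$

Equation (3) with $e'=0$ adds at most $\Lambda/(8h)$. Hence $\mathbb E\Delta(y_{2h})\le\Lambda/(2h)$, and (7) follows by induction.

**Step 3: the error caused by the reserve.** We isolate this error in an auxiliary process. For every $i$, let $\xi_{ij}=q^{-1}\mathbf 1\{U_i\le q\}-1$, using the uniform variables of the $j$-th closing epoch. These variables are independent, centred, independent of $S$, and have variance at most $1/q$. Starting from $\bar g_i^0=0$, define

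$$\bar e_j=\frac1n\sum_{i\in S}\xi_{ij}\big(\nabla f_i(\omega_*)-\bar g_i^{j-1}\big),\qquad\bar g_i^j=\nabla f_i(u(\bar e_j)).$$

Without reserve, $\bar e_j=0$. With reserve, we show that

$$E_j:=\mathbb E\|\bar e_j\|^2\lesssim\mu a_j\theta^j\qquad(1\le j\le p).\tag{8}$$

Choose $I$ uniformly in $S$ and $J$ uniformly outside $S$. Let $S'$ be $S$ with $I$ replaced by $J$, and use primes for the process built from $S'$ and the same $\xi_{ij}$. The triples $(S,I,J)$ and $(S',J,I)$ have the same law. Put

$$v_j=\mathbb E\|\bar g_I^j-\nabla f_I(\omega_*)\|^2,\qquad Q_j=\kappa^2\,\mathbb E\|\bar e_j-\bar e_j'\|^2,$$

with $Q_0=0$. Note that $v_0\le\sigma^2$. By (5), the primed and unprimed versions of any $\bar g_i^j$ differ by at most $\kappa\|\bar e_j-\bar e'_j\|$. Taking variances over the $\xi_{i,j+1}$ gives

$$E_{j+1}\le\frac{s\,v_j}{qn^2},\qquad Q_{j+1}\le\frac{\rho^2}{q}(2v_j+sQ_j).$$

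Given $S'$ and the $\xi_{ij}$, the index $I$ is uniform on a set of at least $n/4$ instances. By (4) and (5), $\mathbb E\|r_I(u(\bar e_j'))\|^2\le4\kappa E_j$. Therefore

$$v_j\le2Q_j+8\kappa E_j\qquad(j\ge1).$$

We have $\kappa s/n^2=\rho\theta$ and $\rho^2=\rho\theta\cdot\kappa/s$. Since $\kappa^{p-1}\le s$, induction on $j\le p-1$ yields

$$v_j\lesssim\sigma^2(\rho\theta)^j,\qquad Q_j\lesssim\sigma^2(\rho\theta)^j\kappa^j/s.$$

Substituting into the bound on $E_{j+1}$ proves (8).

**Step 4: the closing epoch.** Let $D_j=\mathbb E\Delta_{\bar e_j}(\omega_j)$ for $j\ge1$, and $D_0=0$. We prove by induction that in round $j$,

$$\Lambda\lesssim a_j,\qquad D_j\lesssim a_j\kappa/s.\tag{9}$$

For $j=1$, the first bound follows from Assumption 3. Suppose the first bound holds in round $j$ and the second in the earlier rounds. The snapshot error $e_j$ of the closing epoch satisfies

$$e_j-\bar e_j=\frac1n\sum_i\big(\pi_i^{-1}\mathbf 1\{U_i\le\pi_i\}-1\big)\big(r_i(y_2)-w_i\big),$$

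where $w_i=g_i-\nabla f_i(\omega_*)$ for $i\notin S$ and $w_i=g_i-\bar g_i^{j-1}$ for $i\in S$. The vectors $r_i(y_2)-w_i$ are determined before this epoch.

On $S$, the $w_i$ vanish when $j=1$. For $j>1$ we have $g_i=\nabla f_i(\omega_{j-1})$ on $S$, so (4) gives $\frac1n\mathbb E\sum_{i\in S}\|w_i\|^2\le2LD_{j-1}$. The variance factors are at most $\lambda_i/(q\theta)$ outside $S$ and at most $1/q$ on $S$. By (7),

$$\frac1\mu\mathbb E\|e_j-\bar e_j\|^2\le\frac{4L\,\mathbb E\Delta(y_2)+2\,\mathbb EW'}{\mu qs}+\frac{4\rho}{q}D_{j-1}\lesssim a_j\frac\kappa s.$$

Apply (3) with $e'=\bar e_j$ and $M=\lceil qs\rceil\ge64\kappa$. With (7) and (8), this proves the second bound in (9). By (6),

$$\mathbb E\Delta(\omega_j)\le2D_j+E_j/\mu\lesssim a_j(\kappa/s+\theta^j),\tag{10}$$

and the term $\theta^j$ is absent without reserve.

In particular, $\mathbb E\Delta(\omega_j)\lesssim a_j$. If $j<p$, the next round starts with $\mathbb EW\le16pL\Lambda+2L\,\mathbb E\Delta(\omega_j)\lesssim La_j$. Its value of $\Lambda$ is thus $\lesssim\kappa a_j/n=a_{j+1}$. This completes the induction, and (10) with $j=p$ is the theorem. ∎

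### Proof of Theorem 3: the upper bound

If $\tau\le\tau_p$, use Theorem 2(i) with $s=\lceil\frac43n\max(-\tau,\tau_p)\rceil$. Then $\kappa/s\le(s/n)^p$. If $\tau>\tau_p$, use Theorem 2(ii) with $s=\tau n$. In both cases the number of evaluations is at most $T$, and the error has the stated order.

The conditions on $s$ hold when the constant in Theorem 3 is large enough. First, $\sqrt{n\kappa}\le n\tau_p\le s\le3n/4$, and $\sqrt{n\kappa}\ge\sqrt{C_p}\,\kappa\ln n$. Second, $s\ge\kappa^{p-1}$ is immediate for $p\le2$. For $p\ge3$ it follows from $s\ge n^{p/(p+1)}$ and $n\ge\kappa^p$. ∎

### Proof of Theorem 3: the lower bound

The hard problem hides a weak signal, shared by many instances, under stronger independent masks. The masks become visible only in the last pass, and the signal only in the second half of that pass. Removing a mask needs a repeated query, and many repeated queries force other masks to remain unseen.

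Put $K=\lfloor\kappa/4\rfloor$ and $N=\lfloor n/K\rfloor$. Then $3/\rho\le N\le8/\rho$, so $N$ is large in terms of $p$. We form $K$ groups of $N$ instances and set the remaining losses to zero. The groups use disjoint variables and are independent copies of the construction below. We start at $\omega_0=0$. The construction uses an integer $m$, chosen in Step 5, with

$$N^{p/(p+1)}\le m\le N/2.$$

All blocks of variables lie in $\mathbb R^d$. The notation $o(1)$ refers to $d\to\infty$, uniformly over algorithms. On transcripts that no valid problem produces, we let the algorithm act arbitrarily within its budget. We use the following case of Anderson's (1955) inequality: if $X$ is Gaussian with covariance $vI_k$, then for all $x$ and $r$,

$$\mathbb P(\|X-x\|^2<r)\le\mathbb P(v\chi_k^2<r).\tag{11}$$

**Step 1: the construction.** Fix a radial, radially non-increasing $C^2$ function $\phi:\mathbb R^d\to[0,1]$. It equals $1$ for $\|x\|\le1/4$ and $0$ for $\|x\|\ge1/2$, and its gradient and Hessian are bounded by absolute constants. Let $c>0$ be small in terms of $p$.

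A *chain* of length $l$ and threshold $k$ has blocks $x_1,\dots,x_l$ and independent vectors $X_{ij}\sim\mathcal N(0,I/d)$ for $i\le N$, $j\le l$. Define its amplitudes, targets and gates by

$$\alpha_j=\Big(\frac{c\sqrt k}{N}\Big)^{j-1},\qquad x_j^*=\frac{\alpha_j}N\sum_iX_{ij},\qquad G_0=1,\qquad G_j=\phi\Big(\frac{c(x_j-x_j^*)}{\alpha_{j+1}}\Big).$$

The chain contributes to the $i$-th loss the function

$$\sum_{j=1}^l\Big[\tfrac12\|x_j\|^2-\alpha_jG_{j-1}\,\phi(cx_j/\alpha_j)\langle X_{ij},x_j\rangle\Big].$$

We use two independent chains on separate blocks. The first has length $p-1$ and threshold $m$, and its last gate is called $G$. Thus $G=1$ when $p=1$. The second has length $p$ and threshold $\lfloor N/(2p)\rfloor$, and its last gate is called $G'$.

Put
$$\beta=\Big(\frac{c}{2\sqrt p}\Big)^p,\qquad A=\beta N^{-p/2},\qquad B=\beta\Big(\frac{\sqrt m}N\Big)^{p-1}.$$
Since $B^2/A^2=m^{p-1}N^{2-p}$, the range of $m$ gives

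$$AN/m\le B\le A\sqrt N.\tag{12}$$

Draw independent $P_i,Z_i\sim\mathcal N(0,I/d)$ and $\vartheta\sim\mathcal N(0,I/(md))$, and set $Y_i=\vartheta+Z_i$. The $P_i$ are the masks and $\vartheta$ is the signal. Let $\hat f_i$ be the sum of the two chain contributions and the following function, which involves one further block $z$:

$$\tfrac12\|z\|^2-BG\,\phi(cz/B)\langle P_i,z\rangle-AGG'\phi(cz/A)\langle Y_i,z\rangle.\tag{13}$$

The target of this block is $z^*=\frac1N\sum_i(BP_i+AY_i)$.

With probability $1-o(1)$, all the vectors $X_{ij}$, $P_i$, $Y_i$ and $N^{-1/2}\sum_iP_i$ have norm at most $2$, in every group. Call such a draw *valid*.

For a valid draw, each of the $2p+1$ non-quadratic terms is a function $a\langle v,x\rangle$ with $\|v\|\le2$, multiplied by at most three cutoffs. Every cutoff has length scale at least $a/c$; for (13) this follows from the choice of $\beta$ and from $A\le B$. One of the cutoffs confines $x$ to $\|x\|\le a/c$. By the product rule, each term has Hessian norm $O(c)$. For small $c$ we obtain $\frac12I\preceq\nabla^2\hat f_i\preceq\frac32I$.

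Also $\|x_j^*\|\le2\alpha_j$, and $\|z^*\|\le4A$ by (12). All gates and cutoffs therefore equal $1$ near the point formed by the targets. The gradient of $\sum_i\hat f_i$ vanishes there, so this point is the minimiser. Its norm and the norms of the component gradients there are $O_p(1)$.

Finally set $f_i(\omega)=\frac23L\varsigma^2\hat f_i(\omega/\varsigma)$, where $\varsigma=c'\sigma/L$ and $c'$ is small in terms of $p$. Assumptions 1 and 3 hold. Assumption 2 holds because $LN/(3n)\ge\mu$. If $\hat z_b$ is the last block of the output in group $b$, divided by $\varsigma$, then strong convexity gives

$$\Delta(\text{output})\gtrsim\frac{\sigma^2}{L}\cdot\frac1K\sum_{b=1}^K\|\hat z_b-z_b^*\|^2.\tag{14}$$

**Step 2: the gates open late.** Number the queries separately within each group. Define a *censored* oracle as follows: for a chain of threshold $k$, it replaces $G_j$ by zero in the first $j(N-k)$ queries to the group, for every $j\ge1$.

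Consider one of those queries in the censored run. Condition on the random seed of the algorithm and on all Gaussian vectors except $X_{1j},\dots,X_{Nj}$ of this chain. The target $x_j^*$ enters only through $G_j$, which has been censored so far. An earlier answer thus involves $X_{ij}$ only if $i$ was queried after time $(j-1)(N-k)$. Reveal those vectors. At least $k$ of the $X_{ij}$ remain unrevealed, and they keep their independent Gaussian laws.

Hence $x_j^*$ is conditionally Gaussian with covariance $vI/d$, where $v\ge\alpha_j^2k/N^2=(\alpha_{j+1}/c)^2$. By (11), the true gate and its gradient vanish at the query, except with probability $\mathbb P(\chi_d^2<d/4)=o(1)$. A union bound shows that the true and censored runs coincide with probability $1-o(1)$.

From now on we study the censored run. In each group, $G=0$ through time $t_1=(p-1)(N-m)$, and $G'=0$ through time
$$t_2=p\big(N-\lfloor N/(2p)\rfloor\big)\ge t_1+N/2.$$

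**Step 3: reduction to a scalar model.** Condition on the seed and on all chain vectors. Queries up to time $t_1$ reveal nothing about $(P_i,Z_i,\vartheta)$. By (13), the value and gradient returned by a later query are determined by the scalars $\langle P_i,z\rangle$, $\langle Y_i,z\rangle$ and the vector

$$BP_i+\psi AY_i,\qquad\psi=G'\,\frac{\phi(cz/A)}{\phi(cz/B)}\in[0,1].\tag{15}$$

We take $\psi=0$ if the denominator vanishes. Note that $\psi=0$ through time $t_2$. Reveal all of these quantities.

They are linear measurements of a Gaussian vector, each chosen as a function of the earlier ones. By successive conditioning, the posterior is Gaussian, with the covariance it would have if the same measurements had been fixed in advance.

In group $b$, take an orthonormal basis whose first $T$ vectors span a space containing all the queried $z$. The scalar measurements do not involve the other $d-T$ coordinates. Those coordinates are independent copies, scaled by $d^{-1/2}$, of a scalar model. In that model $P_i,Z_i\sim\mathcal N(0,1)$, $\vartheta\sim\mathcal N(0,1/m)$, and only the measurements (15) are observed.

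Let $V_b$ be the posterior variance of $z^*$ in the scalar model. By (11), with probability $1-o(1)$,

$$\|\hat z_b-z_b^*\|^2\ge V_b/2\quad\text{for every }b.\tag{16}$$

**Step 4: two bounds on the variance.** Consider the queries to group $b$ after time $t_1$. Let $\ell_b$ be the number of instances they leave out. Let $R_b$ be the number of these queries that repeat an instance already queried after $t_1$. Unseen masks are independent of everything else, so

$$V_b\ge B^2\ell_b/N^2.\tag{17}$$

We also claim that

$$V_b\ge\frac{A^2}{16(2m+R_b)}\qquad\text{if }R_b\le N/8.\tag{18}$$

Reveal both $P_i$ and $Y_i$ for each repeated instance, which can only decrease the variance. Each such instance adds $1$ to the posterior precision of $\vartheta$. An instance observed once adds $\psi^2A^2/(B^2+\psi^2A^2)$, which is at most $m^2/N^2$ by (12). The prior precision is $m$, so the posterior precision is at most $2m+R_b$.

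Given the observations and $\vartheta$, the conditional mean of $BP_i+AY_i$ is affine in $\vartheta$. Its slope is $0$ for a repeated instance and $A$ for an unseen one. For an instance observed once, the slope is

$$A-\psi A\,\frac{B^2+\psi A^2}{B^2+\psi^2A^2}=\frac{AB^2(1-\psi)}{B^2+\psi^2A^2}\ge0,$$

which equals $A$ when $\psi=0$.

At most $N+R_b$ queries follow $t_1$, so at most $N/2+R_b$ follow $t_2$. Hence at least $N/2-2R_b\ge N/4$ instances are neither repeated nor queried after $t_2$. Each of them has slope $A$. The conditional mean of $z^*$ thus has slope at least $A/4$ in $\vartheta$, and the law of total variance proves (18).

**Step 5: counting the queries.** Let $T_b$ be the number of queries to group $b$. If $T_b>t_1$, then $T_b=t_1+N-\ell_b+R_b$. Otherwise $\ell_b=N$ and $R_b=0$. In both cases,
$$T_b\ge p(N-m)-p\ell_b+R_b.$$
Also $T\le(p+\tau)K(N+1)$ and $p+\tau\le2pm$. Writing bars for averages over the groups, we obtain on every run

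$$0\le\bar R\le\tau N+3pm+p\bar\ell.\tag{19}$$

*(a) A deficit.* Suppose $-1\le\tau<0$ and $m=\lfloor|\tau|N/(4p)\rfloor$ is at least $N^{p/(p+1)}$. Then (19) gives $\bar\ell\ge m$. By (17),

$$\bar V\ge B^2m/N^2=\beta^2(m/N^2)^p\gtrsim\rho^p|\tau|^p.$$

*(b) At most a small surplus.* Suppose $m=\lceil\max(\tau N,N^{p/(p+1)})\rceil$ is at most $N/(80p)$. If $\bar\ell\ge m$, then (17) and (12) give $\bar V\ge A^2/m$. Otherwise (19) gives $\bar R\le5pm$. At least half of the groups then have $R_b\le10pm\le N/8$, and (18) applies to them. In either case,

$$\bar V\gtrsim A^2/m\gtrsim\rho^{p+1}/\max(\tau,\tau_p).$$

These cases cover the theorem. For $\tau\le-\tau_p$, use (a) when it applies. When it does not, $|\tau|\lesssim\tau_p$, and (b) gives the required order because $\rho/\tau_p=\tau_p^p$. For $\tau\ge-\tau_p$, use (b) when it applies. When it does not, $\tau\gtrsim1$ because $N$ is large. We then write $T=((p+1)+(\tau-1))n$ and apply (a) to the construction with $p+1$ in place of $p$. This gives $\bar V\gtrsim\rho^{p+1}$, as required.

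For large $d$, with probability at least $1/2$ the draw is valid, the two runs coincide, and (16) holds. Hence there is a fixed valid problem on which the last two events have probability at least $1/2$ over the seed. Equation (14) completes the proof. ∎
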